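\documentclass[3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\biboptions{sort&compress}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\NReg}{\textup{Net-Reg}}
\newcommand{\CCV}{\textup{Net-CCV}}
\newcommand{\Rn}{R_{\mathrm{net}}}
\newcommand{\Ri}{R_{\mathrm{ind}}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}

\begin{document}
\begin{frontmatter}

\title{What event-triggered communication can achieve in distributed online\\ constrained convex optimization over time-varying graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines the smallest dynamic regret and cumulative constraint violation that any event-triggering rule can guarantee over a time-varying directed graph. Consider $T$ iterations, $K$ broadcasts per agent, benchmarks of path-length at most $P\ge1$, and fixed numbers of agents and variables. For every independent and identically distributed graph sequence with median delivery time $M$, the optimal network regret is $\sqrt{PT}+PMT/K$ and the optimal violation is $PMT/K$, up to logarithmic factors and truncation at $T$. The optimal individual regret is $\min_L\{\sqrt{PTL}+PTL/(KF(L))\}$, where $F(L)$ is the probability of delivery within $L$ iterations. We also find the three rates for uniformly jointly strongly connected graphs. All of them are attained by broadcast schedules that ignore the data. Hence no trigger based on decisions, losses or constraints gains more than logarithmic factors in the worst case. A trigger that senses the current links does gain: it replaces $MT/K$ by $M+T/K$, which is again optimal.
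\end{abstract}

\begin{keyword}
Cumulative constraint violation \sep dynamic regret \sep event-triggered communication \sep minimax rates \sep time-varying graphs
\end{keyword}
\end{frontmatter}

\section{Introduction}
In distributed online convex optimization, each agent of a network observes its own stream of loss and constraint functions, but its decisions are judged by the functions of all agents \cite{Yan,Yi}. The agents must therefore communicate, and in wireless networks the broadcasts are costly and the links unreliable.

Event-triggered communication aims to spend broadcasts only where they matter, and in stochastic control it can outperform periodic sampling \cite{Astrom}. The authors of \cite{Cao} bring it to online optimization by letting an agent broadcast when its decision has moved by more than a threshold. Zhang et al.\ \cite{Zhang} extend this rule to time-varying constraints and time-varying directed graphs. When their algorithm is tuned for $\mathcal O(\sqrt T(1+P_T))$ dynamic network regret, where $P_T$ is the path-length of the benchmark, its violation bound is $\mathcal O(T^{3/4})$. Their simulations display a trade-off among loss, violation and the number of triggers, but their theorems do not bound that number. A recent triggering rule is compared numerically with periodic and random activation in \cite{Pan}.

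Limits on communication are known mainly for static regret without constraints. If $K$ communication rounds are fixed in advance, individual regret is $\Omega(T/\sqrt K)$ \cite{Wan}. Randomization helps against functions chosen in advance, both for distributed experts \cite{Kanade} and for a single learner that seldom switches \cite{Kalai,Sherman}. For the latter, \cite{Mhaisen} obtains dynamic regret of order $\sqrt T+T^{2/3}P_T^{1/3}$, up to logarithms, under switching costs. Gossip algorithms on random graphs are analyzed in \cite{Lei,Achddou} and compressed messages in \cite{YangLi,YangYang}, with no limit on the number of broadcasts.

Without communication limits, the optimal unconstrained dynamic regret is of order $\sqrt{T(1+P_T)}$ \cite{ZhangLu}. Under time-varying constraints, $\tO(\sqrt T)$ static regret and violation are obtained in \cite{Sinha}. The authors of \cite{Supantha} attain the optimal dynamic regret with violation $\mathcal O(\sqrt{T(1+P_T^*)})$, where $P_T^*$ is the path-length of the constrained minimizers. These results leave open what $K$ broadcasts can buy on a time-varying graph, and whether it helps to choose their times from the data. This paper answers both questions in the minimax sense.

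The main results are the following.
\begin{itemize}
\item Theorem~\ref{thm1} gives the optimal network regret, individual regret and violation for every law of an independent and identically distributed (i.i.d.) graph sequence, every budget and every path-length bound $P\ge1$. The lower bounds cover all rules that do not see the current graph, including rules that signal through timing or silence. The upper bounds use schedules that ignore the data. Corollary~\ref{cor1} shows that on lossy links the diameter of the network enters the exponent of individual regret.
\item Theorem~\ref{thm2} gives the three rates under the connectivity assumption of \cite{Zhang}, without doubly stochastic weights. By Corollary~\ref{cor2}, the guarantees of \cite{Zhang} quoted above require $T^{3/4}$ broadcasts per agent, and that many suffice, up to logarithmic factors.
\item Theorem~\ref{thm3} identifies an event that is worth triggering on. If an agent can sense its current out-neighbors, then the costs of a slow network and of a small budget add instead of multiplying.
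\end{itemize}

Section~2 describes the model. Section~3 gives the algorithm and the performance metrics, and Section~4 states the results. Section~5 evaluates them on an example, and Section~6 concludes. The proofs are in the appendices.

\textbf{Notations:} $[n]=\{1,\dots,n\}$, $\|\cdot\|$ is the Euclidean or spectral norm, $[\cdot]_+$ is the componentwise positive part, and $e_l$ is the $l$th unit vector. The $l$th coordinate of $x$ is $x^{(l)}$. The symbol $\partial f(x)$ denotes a subgradient selected by a fixed rule. Unless stated otherwise, the constants in $\mathcal O$, $\Omega$ and $\asymp$ depend only on the number of agents $n$ and the dimension $p$. In particular, they do not depend on the law of the graphs. A tilde also hides powers of $\log T$. We assume that $T$ exceeds a constant depending on $n$.

\section{Problem formulation and motivation}
There are $n\ge2$ agents and a known set $\X\subset\mathbb R^p$ with $p\ge2$. At iteration $t\in[T]$, agent $i$ selects $x_{i,t}\in\X$ and then learns $f_{i,t}:\X\to\mathbb R$ and $g_{i,t}:\X\to\mathbb R^{m_i}$. It may then broadcast one message, which is received by its out-neighbors in the directed graph $\mathcal G_t$. The global functions are
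\[
f_t=\frac1n\sum_{j=1}^nf_{j,t},\qquad g_t=\mathrm{col}(g_{1,t},\dots,g_{n,t}).
\]
We write $c_{i,t}(x)=\|[g_{i,t}(x)]_+\|$. All functions are fixed before the graphs and the random choices of the agents are drawn. The assumptions of \cite{Zhang} imply the following one after rescaling.

\begin{assumption}\label{as1}
The set $\X$ is closed, convex and contained in the unit ball. The functions $f_{i,t}$ and the components of $g_{i,t}$ are convex. Both $f_{i,t}$ and $c_{i,t}$ have subgradients of norm at most $1$ throughout $\X$. Some $x\in\X$ satisfies $g_t(x)\le0$ for all $t$.
\end{assumption}

Agent $j$ \emph{reaches} agent $i$ in a set of iterations if there is a directed path from $j$ to $i$ whose edges are present at strictly increasing iterations of that set. We consider two alternative network models.

\begin{assumption}\label{as2}
The graphs $\mathcal G_t$ are i.i.d. Let $F_{ij}(L)$ be the probability that $j$ reaches $i$ in $L$ consecutive iterations, with $F_{ii}=1$, and let $F(L)=\min_{i,j}F_{ij}(L)$. The median delivery time $M=\min\{L:F(L)>1/2\}$ is finite.
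\end{assumption}

\begin{assumption}\label{as3}
The graph sequence is arbitrary, except that the union of any $B$ consecutive graphs is strongly connected.
\end{assumption}

Assumption~\ref{as2} permits any dependence among the edges of one graph, and it covers the simulations in \cite{Zhang}. Assumption~\ref{as3} is the connectivity condition in the theorems of \cite{Zhang}. Under it, the set of agents reached from $j$ grows every $B$ iterations until it is $[n]$. Accordingly, we put $F_{ij}(L)=F(L)=1$ for $L=(n-1)B$.

An algorithm is \emph{link-blind} if the actions of an agent at iteration $t$ depend only on the local functions revealed so far, the messages received before $t$, a shared random seed, and $\mathcal G_1,\dots,\mathcal G_{t-1}$. It is \emph{link-aware} if the broadcasts may also depend on $\mathcal G_t$. It has \emph{budget} $K\in[1,T]$ if, on every instance, each agent broadcasts at most $K$ times in expectation. Neither the triggering rule nor the size of a message is otherwise restricted.

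The threshold triggers of \cite{Cao,Zhang} do not look at $\mathcal G_t$. They rest on the hope that a broadcast timed by the data is worth more than a broadcast timed by a clock. To test this, we optimize over all algorithms with a given budget.

\section{Distributed online work-function algorithm}
\subsection{Algorithm description}
Time is cut into \emph{blocks} of $H$ iterations, the last possibly shorter. Each agent stores two states $(W,\lambda,S)$, one for the odd and one for the even blocks, so that the data of one block can be distributed during the next. Here $W$ is a convex function on $\X$, and $\lambda,S$ are numbers. Both states start at $(0,\lambda_0,0)$. To \emph{flood} some items during a set of iterations means that every agent broadcasts, at each of these iterations, those items that it holds. Simultaneous floods share one message.

\paragraph{Decisions}
Consider a block $I$ with state $(W,\lambda,S)$. Let $\sigma\in\mathbb R^p$ have density proportional to $e^{-\|\sigma\|/\lambda}$, and put $\bar\sigma=\sigma/\|\sigma\|$. Let $x_W(\sigma)$ minimize $W(x)+\langle\sigma,x\rangle$ over $\X$. Define a center, a response matrix and a list of $2p+1$ probe points by
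\begin{equation}\label{eq:state}
\mu=\E_\sigma x_W(\sigma),\qquad A=-\frac1\lambda\E_\sigma\big[x_W(\sigma)\bar\sigma^\top\big],\qquad
\mathcal Z=\Big\{\mu,\ \mu\pm\frac\lambda2Ae_1,\ \dots,\ \mu\pm\frac\lambda2Ae_p\Big\}.
\end{equation}
At iteration $t\in I$, agent $i$ plays
\begin{equation}\label{eq:play}
x_{i,t}=\mu-2A\hat\theta_{i,t},
\end{equation}
where $\hat\theta_{i,t}$ is built as follows from the subgradients $d_{j,s}=\partial f_{j,s}(\mu)$, $s\in I$.

\paragraph{Sampled subgradients}
The block is cut into \emph{slots} of $L$ iterations, the last possibly shorter. Using the shared seed, each slot is switched on independently with probability $\beta$. Let $\omega=\sum_{k=1}^T1/k$. At the first iteration $\tau$ of an on-slot, each agent $j$ draws $s=\tau-k$ with probability $1/(\omega k)$, $k\in[T]$. The items $(j,s,d_{j,s})$ are flooded during this slot only, with $d_{j,s}=0$ if $s$ precedes the block.

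Let $u(s,t)$ be the number of slots of $I$ that start after $s$ and end before $t$. Among the slots of $I$ that end before $t$, agent $i$ takes the latest one in which it obtained the item of $j$. With $\tau$ and $s$ belonging to that item, it sets
\begin{equation}\label{eq:est}
\hat d_{ij,t}=\frac{\omega(\tau-s)\,d_{j,s}}{1-(1-\beta F_{ij}(L))^{u(s,t)}},\qquad
\hat\theta_{i,t}=\frac1n\sum_{j=1}^n\hat d_{ij,t}+\sum_{s'\in I:\ s'<t,\ u(s',t)=0}d_{i,s'}.
\end{equation}
If there is no such slot, then $\hat d_{ij,t}=0$.

\paragraph{Summaries and updates}
Let $\kappa=\lambda/(4H)$, and define the nonnegative convex functions
\[
r_{j,t}(x)=f_{j,t}(x)-f_{j,t}(\mu)-\langle d_{j,t},x-\mu\rangle,\qquad h_j=\sum_{t\in I}(r_{j,t}+\kappa c_{j,t}).
\]
The \emph{summary} of agent $j$ consists of $\sum_{t\in I}d_{j,t}$ and the pairs $(h_j(z),\partial h_j(z))$, $z\in\mathcal Z$. The summaries are flooded during the first $J$ iterations of the next block.

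Write $d_t,r_t,c_t,h,\partial h$ for the averages over $j$ of $d_{j,t},r_{j,t},c_{j,t},h_j,\partial h_j$. From the summaries, each agent computes $\theta=\sum_{t\in I}d_t$, the first maximizer $z^*$ of $h$ in $\mathcal Z$, the value $\eta=h(z^*)$, and the model
\begin{equation}\label{eq:model}
m(x)=\langle\theta,x-\mu\rangle+[a(x)]_+,\qquad a(x)=\eta+\langle\partial h(z^*),x-z^*\rangle.
\end{equation}
With $b=2(p+\log T)$, the state is updated by
\begin{equation}\label{eq:update}
W(x)\leftarrow\min_{x'\in\X}\big\{W(x')+m(x')+b\lambda\|x-x'\|\big\},\qquad S\leftarrow S+\eta.
\end{equation}
If now $S\ge40b\lambda P$, where $P$ is the path-length bound, the state is \emph{reset} to $(0,2\lambda,0)$. An agent that misses a summary plays a fixed point of $\X$ from then on. Every message contains at most a constant times $np^2$ real numbers.

\begin{algorithm}[t]
\caption{Distributed Online Work-Function Algorithm (agent $i$)}\label{alg}
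\begin{algorithmic}
\STATE \textbf{Input:} $P$, $H$, $J\le H$, $L$, $\beta$, $\lambda_0$.
\STATE \textbf{Initialize:} set both states to $(0,\lambda_0,0)$.
\FOR{each block $I$}
\STATE Compute \eqref{eq:state} from the state with the parity of $I$.
\FOR{$t\in I$}
\STATE Play \eqref{eq:play}. Evaluate $f_{i,t}$, $c_{i,t}$ and their subgradients on $\mathcal Z$.
\STATE In the first $J$ iterations of $I$, flood the summaries of the preceding block, if there is one.
\STATE In an on-slot, flood the sampled subgradients.
\ENDFOR
\STATE Form the summary of $I$. Apply \eqref{eq:update} and the reset test to the state of the preceding block, if there is one.
\ENDFOR
\STATE \textbf{Output:} $\{x_{i,t}\}$.
\end{algorithmic}
\end{algorithm}

Several ingredients are borrowed. Averaging the minimizers of a tilted work function is the idea of the functional Steiner point \cite{Sellke}. Perturbed minimizers and their smoothed potential come from \cite{Kalai,Abernethy}. Interleaved copies are a standard treatment of delay \cite{Weinberger}, and penalized losses are used for constraints in \cite{Sinha,Supantha}.

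The specific feature of Algorithm~\ref{alg} is that \eqref{eq:play} is linear in the recent subgradients. An estimate that is correct only in expectation, or only on average over the agents, is then enough for the linear part of the losses. The single hinge in \eqref{eq:model} pays for the nonlinear part and for the violation.

\subsection{Performance metrics}
A benchmark $y=(y_1,\dots,y_T)\in\X^T$ is feasible if $g_t(y_t)\le0$ for all $t$. Its path-length is $P_T=\sum_{t<T}\|y_{t+1}-y_t\|$. Define
\[
\Reg_i(y)=\sum_{t=1}^T\big(f_t(x_{i,t})-f_t(y_t)\big),\qquad
\NReg(y)=\frac1n\sum_{i=1}^n\Reg_i(y),\qquad
\CCV=\frac1n\sum_{i=1}^n\sum_{t=1}^T\|[g_t(x_{i,t})]_+\|.
\]
The last two are the metrics of \cite{Yi,Zhang}, while individual regret is used in \cite{Yan,Wan}. Fix $P\in[1,T]$. The guarantees of an algorithm are
\[
\Rn=\sup\E\,\NReg(y),\qquad \Ri=\sup\max_i\E\,\Reg_i(y),\qquad V=\sup\E\,\CCV.
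\]
The suprema range over the functions satisfying Assumption~\ref{as1} and the feasible benchmarks with $P_T\le P$. Under Assumption~\ref{as3} they also range over the graph sequences. Always $0\le\Rn\le\Ri\le2T$ and $V\le2nT$.

\begin{definition}\label{def}
A class of algorithms has \emph{optimal network regret $R^*$ with violation $V^*$} if the following hold.

(i) Some algorithm in the class has both $\Rn=\tO(\min\{T,R^*\})$ and $V=\tO(\min\{T,V^*\})$.

(ii) When $\X$ is the unit ball, every algorithm in the class has $\Rn=\widetilde\Omega(\min\{T,R^*\})$.

(iii) When $\X$ is the unit ball, every algorithm in the class with $\Rn\le T/(32n)$ has $V=\widetilde\Omega(\min\{T,V^*\})$.

\noindent Optimal individual regret is defined in the same way, with $\Ri$ in (i) and (ii).
\end{definition}

Thus the violation cannot be reduced below $V^*$ by accepting a larger regret, short of a linear one.

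\section{Performance analysis}
Take $J=M\lceil2\log_2(nT)\rceil$ under Assumption~\ref{as2} and $J=(n-1)B$ under Assumption~\ref{as3}. Let $H=\lceil2JT/K\rceil$. We use two tunings:
\begin{align}
\text{periodic:}\quad&L=H,\quad\beta=0,\quad\Theta=H,\quad\lambda_0=40p\Theta+\sqrt{T/P};\label{eq:per}\\
\text{randomized:}\quad&\beta=\frac K{2T},\quad\Theta=H+\omega\Big(H+\frac L{\beta F(L)}\Big),\quad\lambda_0=40p\Theta+\sqrt{LT/P}.\label{eq:ran}
\end{align}
In both, the broadcast times are independent of the functions and of the realized graphs.

\begin{theorem}\label{thm1}
Suppose Assumptions~\ref{as1} and~\ref{as2} hold, and let
\begin{equation}\label{eq:rates}
\Gamma=\frac{PMT}K,\qquad \Phi=\min_{L\ge1:\ F(L)>0}\Big\{\sqrt{PTL}+\frac{PTL}{KF(L)}\Big\}.
\end{equation}
The link-blind algorithms with budget $K$ have optimal network regret $\sqrt{PT}+\Gamma$ with violation $\Gamma$, and optimal individual regret $\Phi$ with violation $\Gamma$. Algorithm~\ref{alg} attains the first pair with \eqref{eq:per}, and the second with \eqref{eq:ran} and the minimizing $L$. The lower bounds hold without logarithmic losses.
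\end{theorem}

\begin{remark}
For the two metrics of \cite{Zhang}, a deterministic periodic schedule is as good as the best link-blind trigger, up to logarithmic factors, on every i.i.d.\ network. For individual regret, the same is true of a random schedule. On a fixed strongly connected graph with $P=1$, the latter gives $\tO(\sqrt T+T/K)$. This is below the bound $\Omega(T/\sqrt K)$ of \cite{Wan} for schedules known to the adversary.
\end{remark}

Network regret and violation depend on the typical delivery time $M$. Individual regret also depends on the chance of an unusually fast delivery, which the next result makes explicit.

\begin{corollary}\label{cor1}
Let each edge of a strongly connected directed graph of diameter $D$ be present with probability $q\in(0,1]$, independently over edges and iterations. Then in Theorem~\ref{thm1},
\[
\Gamma\asymp\frac{PT}{qK},\qquad
\Phi\asymp\sqrt{PT}+\frac{PT}{qK}+\Big(\frac{PT}q\Big)^{\frac D{2D-1}}K^{-\frac1{2D-1}}.
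\]
\end{corollary}

\begin{remark}
The centralized rate $\sqrt{PT}$ is reached by network regret at $K\asymp\sqrt{PT}/q$, but by individual regret only at $K\asymp\sqrt{PT}/q^D$, provided these budgets are at most $T$. Also, random failures do not act like a fixed delay of $1/q$. For $P=1$, $K=T$ and $q=T^{-1/2}$, we have $\Phi\asymp T^{(3D-2)/(4D-2)}$, which is polynomially smaller than $\sqrt{T/q}$. Lower bounds of the latter form, as stated in \cite{YangLi} for a server model, therefore do not carry over to the present setting.
\end{remark}

We next turn to the connectivity condition of \cite{Zhang}.

\begin{theorem}\label{thm2}
Suppose Assumptions~\ref{as1} and~\ref{as3} hold. The link-blind algorithms with budget $K$ have optimal network regret $\sqrt{PT}+PBT/K$ and optimal individual regret $\sqrt{PBT}+PBT/K$, each with violation $PBT/K$. Algorithm~\ref{alg} attains them with \eqref{eq:per}, and with \eqref{eq:ran} and $L=(n-1)B$, respectively.
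\end{theorem}

The regret bounds of \cite{Zhang} hold for all path-lengths at once. The cost in broadcasts of such guarantees is as follows.

\begin{corollary}\label{cor2}
Suppose Assumptions~\ref{as1} and~\ref{as3} hold with $B$ fixed. Fix $\alpha\in[1/2,1)$ and $\gamma\in[1-\alpha,1)$. Up to logarithmic factors, a budget of $T^{2-\alpha-\gamma}$ is sufficient, and on the unit ball necessary, for a link-blind algorithm to guarantee
\[
\E\,\NReg(y)=\tO\big(T^\alpha(1+P_T)\big)\ \text{ for all feasible }y,\qquad \E\,\CCV=\tO(T^\gamma).
\]
\end{corollary}

\begin{remark}
The pair $(\alpha,\gamma)=(1/2,3/4)$ of \cite{Zhang} thus costs $T^{3/4}$ broadcasts per agent. Improving the violation to $\sqrt T$ with the same regret guarantee costs $\widetilde\Omega(T)$ broadcasts, so event-triggering then saves almost nothing in the worst case.
\end{remark}

Finally, consider the following link-aware trigger for the summaries. Throughout each block, an agent broadcasts the summaries that it holds only if it has a current out-neighbor to which it has not yet sent all of them.

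\begin{theorem}\label{thm3}
Suppose Assumptions~\ref{as1} and~\ref{as2} hold. The link-aware algorithms with budget $K$ have optimal network regret $\sqrt{PT}+P(M+T/K)$ with violation $P(M+T/K)$. Algorithm~\ref{alg} attains this pair with the above trigger, $H=\max\{J,\lceil n^2T/K\rceil\}$ and \eqref{eq:per}. The same holds under Assumptions~\ref{as1} and~\ref{as3} with $B$ in place of $M$.
\end{theorem}

\begin{remark}
Before truncation at $T$, sensing the links reduces the violation by a factor of order $\min\{M,T/K\}$. An agent needs to see only its own out-neighbors. Seeing the whole graph and using its data in the trigger gains at most logarithmic factors more.
\end{remark}

\begin{remark}
These are worst-case statements for $P\ge1$, and they leave room for data-driven triggers to help on easier instances. The dependence on $n$ and $p$ is not claimed to be sharp. The tunings use $T$, $P$, and $M$ or $B$, and \eqref{eq:ran} also uses the numbers $F_{ij}(L)$. The integrals in \eqref{eq:state} are taken to be evaluated exactly, once per block, and their computational cost is not analyzed.
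\end{remark}

\section{Numerical example}
Take the network of Corollary~\ref{cor1} with $D=2$ and $q=T^{-1/4}$, and let $P=1$. The table lists the exponent of $T$ in each optimal rate. The entries are computed from Corollary~\ref{cor1} and Theorem~\ref{thm3}; no simulation is involved.

\begin{center}
\begin{tabular}{lccc}
\hline
&$K=T^{1/2}$&$K=T^{3/4}$&$K=T$\\
\hline
Link-blind, network regret&$3/4$&$1/2$&$1/2$\\
Link-blind, individual regret&$3/4$&$7/12$&$1/2$\\
Link-blind, violation&$3/4$&$1/2$&$1/4$\\
Link-aware, network regret&$1/2$&$1/2$&$1/2$\\
Link-aware, violation&$1/2$&$1/4$&$1/4$\\
\hline
\end{tabular}
\end{center}

The middle column separates the two notions of regret. The first column shows a gain of $T^{1/4}$ from sensing the links, which no trigger based on the data can reproduce.

\section{Conclusions}
This paper characterized the trade-off among dynamic regret, cumulative constraint violation and the number of broadcasts, on all i.i.d.\ networks and on uniformly jointly strongly connected networks. In the worst case, triggering on the data is worth at most logarithmic factors, whereas triggering on the links can be worth polynomial factors. Open questions include the sharp dependence on $n$ and $p$, Markovian graph sequences, and the individual regret of link-aware algorithms.

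\appendix

\section{Preliminary lemmas}
Lemmas~\ref{lem1}--\ref{lem4} give the upper bounds, and Lemmas~\ref{lem5} and~\ref{lem6} the lower bounds.

For a continuous function $W$ on $\X$, let
\[
\phi_W(\sigma)=\min_{x\in\X}\{W(x)+\langle\sigma,x\rangle\},\qquad\Psi(W)=\E_\sigma\phi_W(\sigma).
\]
The function $\phi_W$ is concave and $1$-Lipschitz, and every minimizer is a supergradient. Hence $x_W=\nabla\phi_W$ almost everywhere, and \eqref{eq:state} is well defined. We first bound the growth of $\Psi$.

\begin{lemma}\label{lem1}
The matrix $A$ is symmetric and positive semidefinite, $\|A\|\le1/\lambda$, and $\mathcal Z\subset\X$. Let $a$ be an affine function with gradient $v$, let $\|\theta\|+\|v\|\le\lambda/2$, and let $m(x)=\langle\theta,x-\mu\rangle+[a(x)]_+$. Then, for every $z\in\mathcal Z$,
\begin{equation}\label{eq:growth}
\Psi(W+m)-\Psi(W)\ge-\theta^\top A\theta+\tfrac25[a(z)]_+.
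\end{equation}
\end{lemma}
\begin{proof}
Let $\nu$ be the density of $\sigma$. Then $\nabla\nu=-\bar\sigma\nu/\lambda$ is integrable, and
\begin{equation}\label{eq:ratio}
e^{-1/2}\nu(\sigma)\le\nu(\sigma-w)\le e^{1/2}\nu(\sigma)\quad\text{whenever }\|w\|\le\lambda/2.
\end{equation}
The concave function $\psi(w)=\E\phi_W(\sigma+w)$ has gradient $\int x_W(\sigma)\nu(\sigma-w)\,d\sigma$. Since $x_W$ is bounded, $\psi$ is twice continuously differentiable, with $\nabla\psi(0)=\mu$ and $\nabla^2\psi(0)=-A$. This and $\|x_W\|\le1$ give the claims about $A$.

Every probe is $z=\mu-Aw$ with $\|w\|\le\lambda/2$, that is,
\[
z=\E\big[x_W(\sigma)\,(1+\langle\bar\sigma,w\rangle/\lambda)\big].
\]
The weight has mean $1$ and lies in $[1/2,3/2]$. Hence $z\in\X$, and Jensen's inequality gives
\begin{equation}\label{eq:jensen}
[a(z)]_+\le\tfrac32\,\E[a(x_W(\sigma))]_+.
\end{equation}

For $\epsilon>0$, the second difference $\Delta(\sigma)=\phi_W(\sigma+\epsilon\theta)+\phi_W(\sigma-\epsilon\theta)-2\phi_W(\sigma)$ is nonpositive. By \eqref{eq:ratio}, $\E\Delta(\sigma+s\theta)\ge2\E\Delta(\sigma)$ for $s\in[0,1]$. Dividing by $\epsilon^2$ and letting $\epsilon\to0$ yields $\theta^\top\nabla^2\psi(s\theta)\theta\ge-2\theta^\top A\theta$. For $U=W+\langle\theta,\cdot-\mu\rangle$, Taylor's formula now gives
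\begin{equation}\label{eq:taylor}
\Psi(U)=\psi(\theta)-\langle\theta,\mu\rangle\ge\Psi(W)-\theta^\top A\theta.
\end{equation}

Let $x'=x_W(\sigma+\theta+v)$. Since $W+m=U+[a]_+$, we have $\phi_{W+m}(\sigma)\ge\phi_U(\sigma)$ and
\[
\phi_{W+m}(\sigma)\ge\phi_{U+a}(\sigma)=U(x')+\langle\sigma,x'\rangle+a(x')\ge\phi_U(\sigma)+a(x').
\]
Therefore $\Psi(W+m)-\Psi(U)\ge\E[a(x')]_+$. By \eqref{eq:ratio} and \eqref{eq:jensen}, this is at least $\frac23e^{-1/2}[a(z)]_+\ge\frac25[a(z)]_+$. Adding \eqref{eq:taylor} proves \eqref{eq:growth}.
\end{proof}

The \emph{ideal run} of Algorithm~\ref{alg} is the run in which all summaries are handed to all agents on time, while the sampled subgradients travel over the actual graphs. In this run the states are common to all agents. They are also deterministic, because a summary depends only on the state and the local functions. In Lemmas~\ref{lem2}--\ref{lem4}, the parameters $L,\beta,\Theta$ are as in \eqref{eq:per} or \eqref{eq:ran}, and $\lambda_0\ge40p\Theta$ is arbitrary.

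\begin{lemma}\label{lem2}
Consider a block $I$ of the ideal run, and let $\theta_t=\sum_{s\in I,\,s<t}d_s$. For $t\in I$,
\[
\|\hat\theta_{i,t}\|\le\Theta,\qquad\frac1n\sum_{i=1}^n\E\hat\theta_{i,t}=\theta_t,\qquad\|\E\hat\theta_{i,t}-\theta_t\|\le4L.
\]
\end{lemma}
\begin{proof}
Under \eqref{eq:per}, $\hat\theta_{i,t}=\sum_{s\in I,\,s<t}d_{i,s}$ and the claims are immediate.

Under \eqref{eq:ran}, each slot of $I$ that ends before $t$ has length $L$. It delivers the item of $j$ to $i$ with probability $\rho=\beta F_{ij}(L)$, independently of the other slots and of the sampled indices. Fix $s\in I$ with $u=u(s,t)\ge1$. The latest successful slot exists and starts after $s$ with probability $1-(1-\rho)^u$. Given that it starts at $\tau>s$, its item has index $s$ with probability $1/(\omega(\tau-s))$. Hence
\[
\E\hat d_{ij,t}=\sum_{s\in I:\ u(s,t)\ge1}d_{j,s},\qquad
\E\hat\theta_{i,t}-\theta_t=\sum_{s\in I:\ s<t,\ u(s,t)=0}(d_{i,s}-d_s).
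\]
The last sum has fewer than $2L$ terms, each of norm at most $2$, and its average over $i$ is zero.

If the index $s$ in \eqref{eq:est} lies in $I$, then $\tau-s\le uL\le H$. Also $(1-\rho)^u\le1/(1+\rho u)$. Thus $\|\hat d_{ij,t}\|\le\omega uL(1+1/(\rho u))\le\omega(H+L/\rho)$. The last sum in \eqref{eq:est} has norm at most $H$, so $\|\hat\theta_{i,t}\|\le\Theta$.
\end{proof}

Next, we bound regret and violation on one block. Fix a feasible benchmark $y$. To treat both notions of regret together, let $\mathcal R(I)$ denote either $\E\sum_{t\in I}(f_t(x_{i,t})-f_t(y_t))$ for one agent $i$, with $\chi=9L$, or the average of this quantity over $i$, with $\chi=1$.

\begin{lemma}\label{lem3}
Consider a block $I$ of the ideal run. Let $y_I$ be the first point of $y$ in $I$, and let $P_I$ be the path-length of $y$ within $I$. Then $0\le\eta\le\lambda$ and
\begin{align}
\mathcal R(I)&\le\Psi(W+m)-\Psi(W)-m(y_I)+\lambda P_I-\eta/5+\chi|I|/\lambda,\label{eq:blockreg}\\
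\sum_{t\in I}c_t(x_{i,t})&\le5H\eta/\lambda\quad\text{for all }i.\label{eq:blockvio}
\end{align}
\end{lemma}
\begin{proof}
Assumption~\ref{as1} gives $0\le r_t\le4$ and $0\le c_t\le2$. Since $\lambda\ge40H$, we have $0\le\eta\le4H+\lambda/2\le\lambda$.

Write \eqref{eq:play} as
\[
x_{i,t}=\mu+\sum_{l=1}^p\frac{4|\hat\theta_{i,t}^{(l)}|}\lambda(z_l-\mu),\qquad z_l=\mu-\mathrm{sign}(\hat\theta_{i,t}^{(l)})\frac\lambda2Ae_l.
\]
So $x_{i,t}$ is a convex combination of the probes, in which each of the $2p$ outer probes has weight at most $4\Theta/\lambda\le1/(10p)$. In particular, $x_{i,t}\in\X$. The functions $r_t,c_t$ are convex and nonnegative, $r_t(\mu)=0$, and $h\le\eta$ on $\mathcal Z$. Therefore
\begin{equation}\label{eq:resid}
\sum_{t\in I}r_t(x_{i,t})\le\frac\eta5,\qquad\kappa\sum_{t\in I}c_t(x_{i,t})\le\eta+\frac\eta5.
\end{equation}
The second inequality gives \eqref{eq:blockvio}.

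Since $A$ is symmetric,
\[
-2\sum_{t\in I}d_t^\top A\theta_t=-\theta^\top A\theta+\sum_{t\in I}d_t^\top Ad_t\le-\theta^\top A\theta+|I|/\lambda.
\]
By Lemma~\ref{lem2}, replacing $\theta_t$ by $\E\hat\theta_{i,t}$ changes the left side by at most $8L|I|/\lambda$, and by zero on average over $i$. We also have $f_t(x_{i,t})=f_t(\mu)-2d_t^\top A\hat\theta_{i,t}+r_t(x_{i,t})$. With \eqref{eq:resid}, this yields
\begin{equation}\label{eq:linear}
\mathcal R(I)\le\sum_{t\in I}\big(f_t(\mu)-f_t(y_t)\big)-\theta^\top A\theta+\eta/5+\chi|I|/\lambda.
\end{equation}

As $\|\theta\|+\|\partial h(z^*)\|\le3H+\lambda/4\le\lambda/2$, Lemma~\ref{lem1} applies with $z=z^*$. It gives $-\theta^\top A\theta\le\Psi(W+m)-\Psi(W)-2\eta/5$. Finally, $[a]_+\le h$ and $c_t(y_t)=0$ imply
\[
m(y_I)\le\sum_{t\in I}\big(f_t(y_I)-f_t(\mu)+\kappa c_t(y_I)\big)\le\sum_{t\in I}\big(f_t(y_t)-f_t(\mu)\big)+(1+\kappa)HP_I,
\]
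where $(1+\kappa)H\le\lambda$. Substituting both bounds into \eqref{eq:linear} proves \eqref{eq:blockreg}.
\end{proof}

The negative term $-\eta/5$ in \eqref{eq:blockreg} pays for the resets, as the next proof shows.

\begin{lemma}\label{lem4}
Suppose that, with probability at least $1-1/T$, all summaries arrive before they are needed. Then, for every feasible $y$ with $P_T\le P$,
\begin{align*}
\E\,\NReg(y)&\le4b\lambda_0(1+P_T)+T/\lambda_0+4,\\
\E\,\Reg_i(y)&\le4b\lambda_0(1+P_T)+9LT/\lambda_0+4,\\
\E\,\CCV&\le410\,nbHP(2+\log_2T)+2n.
\end{align*}
\end{lemma}
\begin{proof}
The decisions of the actual and ideal runs differ with probability at most $1/T$. This accounts for the terms $4$ and $2n$, so we consider the ideal run.

(i) \emph{One phase.} A phase is a maximal sequence $I_1,\dots,I_N$ of blocks of one parity that share the same $\lambda$. Let $W_1=0$, let $m_k$ be the model of $I_k$, and let $W_{k+1}$ be given by \eqref{eq:update} before any reset. For $x,x'\in\X$,
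\[
b\lambda\|x-x'\|+\langle\sigma,x-x'\rangle\ge-2[\|\sigma\|-b\lambda]_+.
\]
The variable $\|\sigma\|/\lambda$ has the Gamma distribution with shape $p$ and scale $1$. Using $[s]_+\le e^{s/2}$, we get $\E[\|\sigma\|-b\lambda]_+\le\lambda2^pe^{-b/2}\le\lambda/T$. Hence
\[
\Psi(W_{k+1})\ge\Psi(W_k+m_k)-2\lambda/T.
\]
Moreover, $\Psi(W_1)\ge-\E\|\sigma\|=-p\lambda$. From $\E\sigma=0$ and repeated use of \eqref{eq:update},
\[
\Psi(W_{N+1})\le W_{N+1}(y_{I_N})\le\sum_{k=1}^Nm_k(y_{I_k})+b\lambda P_T.
\]
Let $T'$ be the number of iterations in the phase, and let $S$ be the sum of its values $\eta$. Summing \eqref{eq:blockreg} gives
\begin{equation}\label{eq:phase}
\sum_{k=1}^N\mathcal R(I_k)\le(p+2)\lambda+(b+1)\lambda P_T-\frac S5+\frac{\chi T'}\lambda\le2b\lambda(1+P_T)-\frac S5+\frac{\chi T'}\lambda.
\end{equation}

(ii) \emph{Regret.} A phase that ends in a reset has $S/5\ge8b\lambda P\ge2b(2\lambda)(1+P_T)$. This cancels the first term on the right of \eqref{eq:phase} for the next phase of the same parity. Summing over the phases and both parities leaves at most $4b\lambda_0(1+P_T)+\chi T/\lambda_0$.

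(iii) \emph{Violation.} Apply \eqref{eq:phase}, with $\chi=1$ and a constant feasible benchmark, to a phase that ends in a reset. Its left side is at least $-2T$, so $6b\lambda\le3T$ and $\lambda\le T$. Since $\lambda_0\ge1$, each parity has at most $2+\log_2T$ phases. In every phase, $S\le40b\lambda P+\lambda\le41b\lambda P$. By \eqref{eq:blockvio}, the sum of $c_t(x_{i,t})$ over a phase is at most $205bHP$. The claim follows from $\|[g_t(x)]_+\|\le nc_t(x)$.
\end{proof}

We now turn to the lower bounds. Fix an algorithm and two agents $i\ne j$. In a \emph{sign instance}, the first $N\ell\le T$ iterations are cut into $N$ \emph{cells} of length $\ell$, which carry independent uniform signs $\varepsilon_1,\dots,\varepsilon_N$. The functions of agent $j$ in cell $k$ are determined by $\varepsilon_k$, and no other function depends on the signs.

The \emph{$k$-flipped run} uses the same seed, graphs and signs, except that $\varepsilon_k$ is reversed. Cell $k$ is \emph{exposed} if some decision of agent $i$ in that cell differs between the original and the $k$-flipped run. Let $Y$ be the number of exposed cells. If $\ell=1$, then $Y=0$.

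\begin{lemma}\label{lem5}
Suppose Assumption~\ref{as2} holds and the algorithm has budget $K$.

(i) If it is link-blind and $F_{ij}(2\ell)\le1/2$, then $\E Y\le4nKF_{ij}(2\ell)/\ell+1$.

(ii) Let $F_{ij}(M-1)\le1/2$, which holds for some pair $i\ne j$. If the algorithm is link-blind, then $\E Y\le8nK/M+2$. If it is link-aware, then $\E Y\le\min\{2nK,4T/M\}+2$.
\end{lemma}
\begin{proof}
Call an iteration of cell $k$ \emph{active} if some agent broadcasts at it in the original or in the $k$-flipped run. Let $Q$ be the number of active iterations. Each flipped run has the same law as the original one, so $\E Q\le2nK$.

The two runs agree before cell $k$. The history of an agent other than $j$ can first differ at iteration $t$ only through an in-neighbor whose history already differs, and which broadcasts at $t$ in at least one of the runs. This includes information conveyed by silence. Hence, if cell $k$ is exposed, then $j$ reaches $i$ in the active iterations of that cell. In particular, $Y\le Q$.

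Let the algorithm be link-blind, and condition on the seed and the signs. Whether $t$ is active is then determined by $\mathcal G_1,\dots,\mathcal G_{t-1}$. Let $t_1<t_2<\cdots$ list the active iterations followed by all integers after $N\ell$, and put $\mathcal G'_a=\mathcal G_{t_a}$. Each event $\{t_a=t\}$ is determined before $\mathcal G_t$ is drawn, and $\{Q>a\}=\{t_{a+1}\le N\ell\}$. Conditioning successively on the values of $t_{a+1},t_{a+2},\dots$ shows that
\begin{equation}\label{eq:skip}
\mathcal G'_{a+1},\mathcal G'_{a+2},\dots\ \text{ are i.i.d.\ copies of }\mathcal G_1,\text{ independent of the event }\{Q>a\}.
\end{equation}
This is Doob's optional skipping argument. Call an interval of indices \emph{connecting} if $j$ reaches $i$ in the corresponding graphs $\mathcal G'_a$. The exposed cells give $Y$ disjoint connecting intervals in $[1,Q]$, each of length at most $\ell$.

Consider a stretch of $w$ i.i.d.\ graphs with $F_{ij}(w)\le1/2$. Select connecting intervals greedily by earliest endpoint, which maximizes their number. The graphs after each selected endpoint are fresh, so $k$ disjoint connecting intervals exist with probability at most $F_{ij}(w)^k$. Their maximal number therefore has mean at most $2F_{ij}(w)$.

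(i) The intervals that start in $(a\ell,(a+1)\ell]$ lie in $(a\ell,(a+2)\ell]$, and there are none unless $Q>a\ell$. By \eqref{eq:skip}, after averaging over the seed and the signs,
\[
\E Y\le2F_{ij}(2\ell)\sum_{a\ge0}\Pr(Q>a\ell)\le2F_{ij}(2\ell)\Big(\frac{\E Q}\ell+1\Big)\le\frac{4nKF_{ij}(2\ell)}\ell+1.
\]

(ii) Let $w=M-1\ge1$. Of the intervals that start in $(aw,(a+1)w]$, at most one leaves this stretch. Given $Q>aw$, the mean number of the others is at most $1$. Hence $\E Y\le2(\E Q/w+1)\le4\E Q/M+2$. For $M=1$, the last bound follows from $Y\le Q$. This proves the link-blind claim. For a link-aware algorithm, $\E Y\le\E Q\le2nK$ still holds. Repeating the count with every iteration declared active gives $\E Y\le4T/M+2$.
\end{proof}

\begin{lemma}\label{lem6}
Let $\X$ be the unit ball, and let the graphs be independent of the signs.

(i) If $P\ell\le T$, there is a sign instance with cell length $\ell$ for which $n\Ri\ge\sqrt{PT\ell}/6-\ell\,\E Y$. Moreover, $n\Rn\ge\sqrt{PT}/6$.

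(ii) Suppose that $\E Y\le\Xi+2$ for all sign instances of some pair $i\ne j$, where $\Xi>0$. Then $\Rn=\Omega(\min\{T,PT/\Xi\})$. If $\Rn\le T/(16n)$, then also $V=\Omega(\min\{T,PT/\Xi\})$.
\end{lemma}
\begin{proof}
Reversing $\varepsilon_k$ changes neither the event that cell $k$ is unexposed nor, on that event, the decisions of agent $i$ in the cell. On that event we may therefore average over $\varepsilon_k$ with these decisions held fixed.

Below, unspecified functions are zero, and benchmarks stay constant after the last cell. The functions and benchmarks depend only on the signs. Thus averages over the signs are bounded by the worst-case guarantees $\Rn$, $\Ri$ and $V$.

(i) Form $k_0=\lfloor P\rfloor$ consecutive groups of $N'=\lfloor T/(k_0\ell)\rfloor\ge T/(2k_0\ell)$ cells. In cell $k$, let $f_{j,t}(x)=\varepsilon_kx^{(1)}$. In each group, let $y_t$ be $-e_1/2$ times the sign of the sum of the signs of that group. Then $P_T\le k_0-1$. By Khintchine's inequality, a sum of $N'$ uniform signs has mean absolute value at least $\sqrt{N'/2}$. Hence
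\[
-\E\sum_tf_{j,t}(y_t)\ge\frac{k_0\ell}2\sqrt{\frac{N'}2}\ge\frac{\sqrt{k_0T\ell}}4\ge\frac{\sqrt{PT\ell}}6.
\]
Unexposed cells contribute zero to $\E\sum_tf_{j,t}(x_{i,t})$, and each exposed cell contributes at least $-\ell$. Since $f_t=f_{j,t}/n$, the first claim follows. For $\ell=1$, the decision of every agent, including $j$, is independent of the current sign. This gives the second claim.

(ii) Put
\[
N=\min\big\{T,\lceil\max\{P,2\Xi+4\}\rceil\big\},\qquad\ell=\lfloor T/N\rfloor,\qquad\delta=\frac P{2N}\le\frac12.
\]
Either $N\ge2\Xi+4$ or $\ell=1$, so $\E Y\le N/2$. The expected number of iterations in unexposed cells is thus at least $N\ell/2\ge T/4$. Also $N\le7\max\{P,\Xi\}$, so $\delta T\ge\min\{T,PT/\Xi\}/14$.

For the regret, let $f_{j,t}(x)=|x^{(1)}-\delta\varepsilon_k|$ and $y_t=\delta\varepsilon_ke_1$ in cell $k$. Then $P_T\le P$ and $y$ has zero loss, so every agent has nonnegative regret. For any $x$, the average of $f_{j,t}(x)$ over $\varepsilon_k$ is at least $\delta$. Hence $\Rn\ge\delta T/(4n^2)$.

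For the violation, give every agent the loss $|x^{(1)}-1/2|$ at all iterations. In cell $k$, let
\[
g_{j,t}(x)=\tfrac12\big|x^{(2)}-\delta\varepsilon_kx^{(1)}\big|,\qquad y_t=\tfrac12(e_1+\delta\varepsilon_ke_2).
\]
The origin satisfies all constraints, so Assumption~\ref{as1} holds. The benchmark is feasible, has $P_T\le P$, and has zero loss. All regrets are again nonnegative, so $\E\sum_tf_t(x_{i,t})\le n\Rn\le T/16$. The average of $g_{j,t}(x)$ over $\varepsilon_k$ is at least $\frac\delta2|x^{(1)}|\ge\frac\delta2(\frac12-f_t(x))$. Summing over the unexposed cells gives
\[
nV\ge\frac\delta2\Big(\frac T8-\frac T{16}\Big)=\frac{\delta T}{32}.\qedhere
\]
\end{proof}

\section{Proofs of Theorem 1 and Corollary 1}
(i) \emph{Upper bounds.} Fewer than $T/H$ blocks have a predecessor. The summaries therefore cost each agent at most $JT/H\le K/2$ broadcasts. The on-slots cost at most $\beta T\le K/2$ in expectation, so the budget is respected.

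By independence, $1-F_{ij}(kL)\le(1-F(L))^k$. With $L=M$, this shows that a given summary misses a given agent with probability at most $(nT)^{-2}$. A union bound verifies the hypothesis of Lemma~\ref{lem4}. With $k=\lceil1/F(L)\rceil$, the same inequality gives
\begin{equation}\label{eq:median}
M\le2L/F(L)\quad\text{whenever }F(L)>0.
\end{equation}

Since $H=\tO(MT/K)$, Lemma~\ref{lem4} gives $V=\tO(\Gamma)$ for both tunings, and $\Rn=\tO(\sqrt{PT}+\Gamma)$ for \eqref{eq:per}. For \eqref{eq:ran}, inequality \eqref{eq:median} gives $\Theta=\tO(TL/(KF(L)))$. Hence $\Ri=\tO(P\Theta+\sqrt{PTL})=\tO(\Phi)$.

(ii) \emph{Lower bounds on network regret and violation.} Apply Lemma~\ref{lem6}(ii) with $\Xi=8nK/M$, as permitted by Lemma~\ref{lem5}(ii). Together with $n\Rn\ge\sqrt{PT}/6$, this gives both bounds.

(iii) \emph{Lower bound on individual regret.} Let $R=n\Ri\ge\sqrt{PT}/6$. If $R>T/648$, there is nothing to prove. Otherwise, let $\ell=\lceil324R^2/(PT)\rceil\le648R^2/(PT)$. Then
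\[
\ell\le P\ell\le R\le T,\qquad\sqrt{PT\ell}\ge18R,\qquad\sqrt{2PT\ell}\le36R.
\]
Suppose first that $F(2\ell)\le1/2$, and choose a pair with $F_{ij}(2\ell)=F(2\ell)$. Lemmas~\ref{lem5}(i) and~\ref{lem6}(i) give
\[
R\ge3R-4nKF(2\ell)-\ell\ge2R-4nKF(2\ell).
\]
Thus $KF(2\ell)\ge R/(4n)$. Taking $L=2\ell$ in \eqref{eq:rates} yields $\Phi\le36R+4n\cdot36^2R$.

Suppose now that $F(2\ell)>1/2$. Then $M\le2\ell$, and taking $L=M$ yields $\Phi\le36R+2\Gamma$. Hence $\min\{T,\Phi\}\le36R+2\min\{T,\Gamma\}$. This is $\mathcal O(R)$ by (ii) and $\Ri\ge\Rn$. Theorem~\ref{thm1} is proved.

(iv) \emph{Corollary~\ref{cor1}.} An agent at distance $D$ can be reached only if at least $D$ graphs are nonempty. So $F(L)=0$ for $L<D$, and $F(L)\le(n^2qL)^D$. For $L\ge D$, allot $\lfloor L/D\rfloor$ consecutive iterations to each edge of a shortest path. This gives $F(L)\ge(1-e^{-qL/(2D)})^D$. Therefore $F(L)\asymp\min\{1,qL\}^D$ for $L\ge D$, and with \eqref{eq:median} we get $M\asymp1/q$. It follows that
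\[
\Phi\asymp\min_{L\in[1,1/q]}\max\Big\{\sqrt{PTL},\ \frac{PT}{Kq^DL^{D-1}}\Big\},
\]
where $L$ is now real. The first function increases and the second does not increase. The minimum is thus the largest of three numbers: the first function at $L=1$, the second at $L=1/q$, and their common value at the crossing point in $(0,\infty)$. These are the three terms in the corollary.\qed

\section{Proofs of Theorem 2 and Corollary 2}
(i) \emph{Upper bounds.} Every flood of length $(n-1)B$ succeeds, and the budget is checked as before. Now $H=\mathcal O(BT/K)$ and $\Theta=\tO(BT/K)$, so Lemma~\ref{lem4} gives the stated bounds.

(ii) \emph{Lower bounds.} Let each $\mathcal G_t$ independently be complete with probability $q=\min\{1,4\log(T)/B\}$, and empty otherwise. Since $F(L)\le qL$, this law has $M\ge B/(8\log T)$. With probability at least $1-T^{-3}$, no $B$ consecutive graphs up to $T$ are empty. In that case the sequence, continued by complete graphs, satisfies Assumption~\ref{as3}.

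Take any algorithm with budget $K$ under Assumption~\ref{as3}. Modify it so that all agents fall silent and play the origin once they have seen $B$ consecutive empty graphs. Until then, they act as they would on some sequence satisfying Assumption~\ref{as3}. The modified algorithm therefore has budget $K$ on the i.i.d.\ network. Its values of $\Rn$ and $V$ exceed the original ones by at most $2nT^{-2}$.

Apply Lemma~\ref{lem5}(ii) and Lemma~\ref{lem6} to the modified algorithm. The resulting lower bounds are at least a positive constant depending on $n$, so the error $2nT^{-2}$ is negligible. This error also turns $\Rn\le T/(32n)$ into at most $\Rn\le T/(16n)$. The claims on $\Rn$ and $V$ follow.

Since $\Ri\ge\Rn$, it remains to obtain the term $\sqrt{PBT}$. Let $\ell=\min\{B,\lfloor T/P\rfloor\}$. Let $\mathcal G_t$ be complete when $\ell$ divides $t$, and empty otherwise. Assumption~\ref{as3} holds, and no cell of length $\ell$ can be exposed. Lemma~\ref{lem6}(i) gives $n\Ri\ge\sqrt{PT\ell}/6=\Omega(\min\{T,\sqrt{PBT}\})$. Theorem~\ref{thm2} is proved.

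(iii) \emph{Corollary~\ref{cor2}.} Let $K=T^{2-\alpha-\gamma}$ and $P=T^{1-\alpha}$, so that $H=\mathcal O(T^{\alpha+\gamma-1})$. Use \eqref{eq:per}, but with $\lambda_0=40pH+T^\alpha$. Lemma~\ref{lem4} gives the violation bound, and the regret bound for $P_T\le P$. For $P_T>P$, the regret is at most $2T\le2T^\alpha P_T$.

Conversely, the regret guarantee implies $\Rn\le T/(32n)$ for some $P=\widetilde\Omega(T^{1-\alpha})$, and $P\ge1$ for large $T$. Theorem~\ref{thm2} then gives $T^\gamma=\widetilde\Omega(\min\{T,T^{2-\alpha}/K\})$. As $\gamma<1$, we obtain $K=\widetilde\Omega(T^{2-\alpha-\gamma})$.\qed

\section{Proof of Theorem 3}
(i) \emph{Upper bounds.} The trigger suppresses only broadcasts that would give no neighbor a new summary. The summaries therefore spread exactly as under flooding, and Lemma~\ref{lem4} applies because $H\ge J$. Within a block, the collection held by an agent takes at most $n$ values, and each value is broadcast at most $n-1$ times. Each agent thus broadcasts at most $n^2T/H\le K$ times. Since $H=\tO(M+T/K)$, Lemma~\ref{lem4} gives the stated bounds. Under Assumption~\ref{as3}, the same argument applies with $H=\mathcal O(B+T/K)$.

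(ii) \emph{Lower bounds.} By Lemma~\ref{lem5}(ii), we may take $\Xi=\min\{2nK,4T/M\}$ in Lemma~\ref{lem6}(ii). Then $PT/\Xi=\Omega(P(M+T/K))$, and the term $\sqrt{PT}$ comes from Lemma~\ref{lem6}(i). For Assumption~\ref{as3}, use the reduction in part (ii) of the proof of Theorem~\ref{thm2}, with the current graph counted among those the agents have seen.\qed

\end{document}
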